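# Erasure Codes and the Price of Switching in Bandits with Mediator Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mediator feedback, a learner chooses among known distributions over outcomes, called policies, and sees the loss of one outcome drawn from its choice. Existing algorithms for adversarial losses exploit similarity between policies by redrawing their policy in every round. We determine what similarity is worth when each change of policy costs one unit. The answer is expressed through erasure codes for the channel from policies to outcomes. For every policy set and horizon, an explicit quantity built from these codes and the total variation diameter equals, up to logarithmic factors, the largest minimax regret of a subset of the policies. Two policies already produce every exponent between $1/2$ and $2/3$ over arbitrarily long ranges of horizons. We also classify every fixed policy set: up to logarithmic factors, its minimax regret grows as $\sqrt T$ or as $T^{2/3}$, according to a support condition on the edges of its convex hull.

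## 1 Introduction

In the adversarial multi-armed bandit problem with $N$ arms and $T$ rounds, the minimax regret is of order $\sqrt{NT}$. A unit charge for every change of arm raises it to $N^{1/3}T^{2/3}$, up to logarithms (Dekel et al., 2014). The same charge leaves the full-information rate $\sqrt{T\log N}$ intact (Kalai and Vempala, 2005; Geulen et al., 2010). The difference lies in how much the learner finds out about one action while committed to another.

Mediator feedback (Papini et al., 2019; Metelli et al., 2021) grades this ability continuously. Each action is a policy, meaning a known distribution over a common set of outcomes, and losses are attached to outcomes. Eldowa et al. (2024) asked how similarity between the policies affects the regret, and proposed viewing the policy set as a communication channel. Their bound rests on importance weighting against a mixture of policies, which the learner realizes by drawing a new policy in each round. When a policy is a deployed controller or a contract, that step is expensive. We study their question for a learner who must pay for it.

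The channel then acquires an operational role. The hard instances are codes whose decoder may decline to answer, but is rarely wrong when it does answer.

### 1.1 Prior Results

Without switching costs, Eldowa et al. (2024) bound the regret of EXP4 by $O(\sqrt{\mathcal C T\log N}+\log N)$, where $\mathcal C$ is the chi-squared capacity of the channel. They prove nearly matching lower bounds for three families of policy sets. Cesa-Bianchi et al. (2024) sharpen the logarithmic factor, and Drazkowski et al. (2026) improve the best-of-both-worlds guarantees. Combining EXP4 with batching in the manner of Arora et al. (2012) gives a leading term of order $(\mathcal C\log N)^{1/3}T^{2/3}$ under switching costs. Its exponent does not reflect any overlap between the policies.

The closest work with switching costs concerns feedback graphs (Rangi and Franceschetti, 2019; Arora et al., 2019). Cesa-Bianchi et al. (2026) give a complete characterization there. Strongly revealing graphs admit $\tilde O(\sqrt T)$ regret. A pair of actions without an observing endpoint forces $T^{2/3}$, and the domination number governs that regime. The pair conditions below are counterparts of theirs. Our setting differs in that observations arrive at arbitrary rates, a policy may be only partly visible from another, and the policies' losses may be linearly dependent.

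### 1.2 Contributions

Consider a code with $m$ messages. Let $s_i$ be the probability of correctly decoding message $i$, and let $e_i$ be the sum of the probabilities that the other messages are mistaken for it. Write $\delta$ for the total variation diameter of the policy set $\Theta$. In Section 3, we obtain regret $O(\Phi_T\log^3(NT))$, switching costs included, where

$$
\Phi_T=\max_{\text{codes}}\ \min_{i\le m}\ \min\Big\{Ts_i,\ (mT^2s_i^2)^{1/3},\ s_i\sqrt{mT/e_i}\Big\}+\min\{\delta T,\sqrt{\delta T}\}. \tag{1}
$$

The bound holds at every horizon and has no dependence on the number of outcomes.

In Section 4, we show that some subset of $\Theta$ forces regret $\Omega(\Phi_T/\log T)$. Thus, up to logarithms, (1) is the smallest regret bound that is monotone in the policy set, as capacity and diameter bounds are. For two policies, and for nearly greedy policies, it gives the minimax regret of $\Theta$ itself.

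The passage to a subset cannot be avoided in general, because adding a policy can lower the regret. Section 5 accounts for this effect and determines the growth exponent of every fixed $\Theta$.

### 1.3 Additional Related Works

Decoding with erasures goes back to Forney (1968). Our lower bound uses the multi-scale random walk of Dekel et al. (2014). The switching rule in Lemma 4 is a relative of the shrinking dartboard of Geulen et al. (2010). Lemma 11 plays the role of the independence-number bound for feedback graphs (Alon et al., 2017). The reduction to edges in Section 5 follows the local-regret method of Foster and Rakhlin (2012), with the stationary distribution device of Blum and Mansour (2007).

## 2 Preliminaries

Let $\mathcal X$ be a finite outcome set and $\Theta$ a set of $N\ge2$ distributions on it. For $v\in\mathbb R^{\mathcal X}$, write $v(D)=\sum_{x\in D}v(x)$, and let $v_+,v_-$ be its positive and negative parts. Operations and inequalities between vectors are coordinatewise, with $0/0=0$. For a distribution $q$ on $\Theta$, let $\psi_q=\sum_\theta q(\theta)\theta$. The symbol $\lesssim$ hides a universal constant. We assume $T\ge2$ and put $\Lambda=\log_2(NT)$.

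### 2.1 Information Theory Background

The diameter and the chi-squared capacity are

$$
\delta=\max_{\theta,\theta'}\|(\theta-\theta')_+\|_1,\qquad \mathcal C=\sup_q\sum_\theta q(\theta)\chi^2(\theta\|\psi_q),
$$

where $\chi^2(P\|Q)=\sum_x(P(x)-Q(x))^2/Q(x)$. By Cauchy–Schwarz, $\chi^2(P\|Q)\ge(P(D)-Q(D))^2/Q(D)$ for every $D$.

**Definition 1.** A *code* of size $m\ge2$ consists of policies $\theta_1,\dots,\theta_m\in\Theta$ and disjoint cells $D_1,\dots,D_m\subseteq\mathcal X$ such that, for every $i$,

$$
s_i:=\theta_i(D_i)>0,\qquad e_i:=\sum_{j\ne i}\theta_j(D_i)\le s_i/12 .
$$

The decoder answers $i$ on $D_i$ and declares an erasure outside the cells. The codewords are necessarily distinct.

### 2.2 Problem Setting

An adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^{\mathcal X}$ in advance. In round $t$, the learner picks $\vartheta_t\in\Theta$ and observes $(X_t,\ell_t(X_t))$, where $X_t\sim\vartheta_t$. Its regret is

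$$
R_T=\mathbb E\Big[\sum_{t=1}^T\langle\vartheta_t,\ell_t\rangle+\sum_{t=2}^T\mathbb I\{\vartheta_t\ne\vartheta_{t-1}\}\Big]-\min_{\theta\in\Theta}\sum_{t=1}^T\langle\theta,\ell_t\rangle .
$$

Let $R_T^*(\Theta)$ be its infimum over learners of the supremum over loss sequences. The *hereditary* minimax regret is $\bar R_T(\Theta)=\max_{\emptyset\ne\Theta'\subseteq\Theta}R^*_T(\Theta')$.

## 3 Codes for the Policy Channel: A Regret Bound with Switching Costs

### 3.1 The Characterization

The *value* of a code is the double minimum in (1), with $1/0=\infty$. Let $\rho_T$ be the largest value of a code, or zero if there is none. Then $\Phi_T=\rho_T+\min\{\delta T,\sqrt{\delta T}\}$.

**Theorem 2.** *For every policy set and horizon,*

$$
\frac{\Phi_T(\Theta)}{\log T}\ \lesssim\ \bar R_T(\Theta)\ \lesssim\ \Phi_T(\Theta)\log^3(NT).
$$

The upper bound is proved in Section 3.3 and the lower bound in Section 4. We first compare $\Phi_T$ with familiar quantities. Define the one-sided diameter

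$$
d_*=\max_{\theta,\theta'}\min\{\chi^2(\theta\|\theta'),\chi^2(\theta'\|\theta)\}.
$$

**Corollary 3.** $R^*_T(\Theta)\lesssim\Lambda^3\big(\min\{(\mathcal C\delta T^2)^{1/3},\sqrt{d_*T}\}+\sqrt{\delta T}\big)$.

*Proof.* Fix a code and let $\psi$ be the average of its codewords. Since $\psi(D_i)\le13s_i/(12m)$, we have $\mathcal C\ge\frac1m\sum_i\chi^2(\theta_i\|\psi)\ge\frac16\sum_is_i$. Also $s_i\le12\delta/11$, so $m\min_is_i^2\le7\mathcal C\delta$.

Next, some $i$ satisfies $\chi^2(\theta_i\|\theta_j)\le d_*$ for at least $(m-1)/2$ indices $j\ne i$. Each of them has $\theta_j(D_i)\ge(11s_i/12)^2/d_*$, so $ms_i^2/e_i\le5d_*$. Now apply Theorem 2. ∎

### 3.2 Tracking and Estimation

The algorithm works in blocks of $B$ rounds, with a variance budget of $V$ per round. Call $(B,V)$ *admissible* if $B\le T$ is a power of two, $\max\{\delta,1/B\}\le V\le T$, and

$$
\text{every code has an index } i \text{ with}\quad s_i\le1/B\quad\text{or}\quad ms_i^2\le V(e_i+1/B). \tag{2}
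$$

Fix an admissible pair. A *window* is an interval $I$ of $b$ rounds, where $1/V\le b\le B$. Put $L_I=\sum_{t\in I}\ell_t$, and let $\operatorname{Var}_q(L)$ denote the variance of $\langle\vartheta,L\rangle$ for $\vartheta\sim q$.

Holding one random policy throughout a window can give loss estimates a variance of order $b^2$. The next lemma earns a gain that pays for the part of this variance caused by real differences between the policies' losses.

**Lemma 4 (Tracking).** *For every distribution $q$ and window $I$ of length $b$, there is a rule that switches at most once inside $I$ and has expected loss at most*

$$
\langle\psi_q,L_I\rangle-\frac{\operatorname{Var}_q(L_I)}{4bV}+\frac14 .
$$

*Proof.* Number the rounds $1,\dots,b$ and put $\gamma=1/(2bV)$. Independently draw $\vartheta,\vartheta'\sim q$ and a uniform threshold in $[0,1]$. Play $\vartheta$ until

$$
S_t=\gamma\sum_{n\le t}\ell_n(X_n)\Big(1-\frac{\vartheta'(X_n)}{\vartheta(X_n)}\Big)_+
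$$

exceeds the threshold, and play $\vartheta'$ afterwards. For the analysis, extend $S_t$ as if $\vartheta$ were held throughout.

Condition on the two policies. Then $\mathbb ES_t\le\gamma b\delta\le1/2$ and $\operatorname{Var}(S_t)\le\gamma^2b\delta$. Since $(y-\frac12)_+\le y^2/2$, it follows that $\mathbb E(S_t-1)_+\le\gamma^2b\delta/2$. As $S_t$ is nondecreasing, the probability of playing $\vartheta'$ in round $t$ is

$$
\mathbb E\min\{S_{t-1},1\}=\gamma\sum_{n<t}\langle(\vartheta-\vartheta')_+,\ell_n\rangle-\mathbb E(S_{t-1}-1)_+ .
$$

Playing $\vartheta'$ saves $d_t=\langle\vartheta-\vartheta',\ell_t\rangle\in[-\delta,\delta]$. The last term in the display therefore changes the total saving by at most $(\gamma b\delta)^2/2\le1/8$.

Now average over the two policies and use their exchangeability. The first term yields an expected saving of

$$
\frac\gamma2\,\mathbb E\sum_{n<t}d_nd_t=\frac\gamma4\,\mathbb E\Big[\Big(\sum_td_t\Big)^2-\sum_td_t^2\Big]\ge\frac\gamma2\operatorname{Var}_q(L_I)-\frac18 .\qquad∎
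$$

Given $b$ and $q$, an *estimator* is a family $g=(g_\vartheta)_{\vartheta\in\operatorname{supp}q}$ of vectors with $\operatorname{supp}g_\vartheta\subseteq\operatorname{supp}\vartheta$. Its *target* is $\bar g=\mathbb E_{\vartheta\sim q}\,g_\vartheta$. If $\vartheta\sim q$ is held throughout $I$, then

$$
\sum_{t\in I}\frac{g_\vartheta(X_t)}{\vartheta(X_t)}\,\ell_t(X_t) \tag{3}
$$

has mean $\langle\bar g,L_I\rangle$. For $L\in[0,b]^{\mathcal X}$, define a norm by

$$
\|g\|_L^2=\mathbb E_{\vartheta\sim q}\Big[b\sum_x\frac{g_\vartheta(x)^2}{\vartheta(x)}+\langle g_\vartheta,L\rangle^2\Big].
$$

Call $g$ *tame* if $g_\vartheta\ge-128\,bV\vartheta$ and $\|(g_\vartheta)_-\|_1\le128V$ for all $\vartheta$.

The following lemma, proved in Appendix A, is the only place where condition (2) is used.

**Lemma 5 (Estimation).** *Fix a window length $b$ and a distribution $q$, and write $W(L)=\Lambda^3bV+\operatorname{Var}_q(L)$. The following objects exist, do not depend on $L$, and satisfy the stated bounds for all $L\in[0,b]^{\mathcal X}$.*

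*(a) For each distribution $\mu\le4q$, a tame estimator $F^\mu$ with target $\psi_\mu-\psi_q$ and $\|F^\mu\|_L^2\lesssim W(L)$.*

*(b) A set $\mathcal G\subseteq\Theta$ with $q(\mathcal G)\ge1/2$, and tame estimators $G^\theta$ for $\theta\in\mathcal G$, with targets $\theta-\psi_q-u_\theta$, such that*

$$
u_\theta\ge0,\qquad\sum_{\theta\in\mathcal G}q(\theta)\|u_\theta\|_1\le\frac{14}B,\qquad\sum_{\theta\in\mathcal G}q(\theta)\|G^\theta\|_L^2\lesssim W(L).
$$

*If $b=1$ or $bV<2$, then $\mathcal G=\Theta$.*

### 3.3 The Algorithm and Its Regret

Lemma 5 serves half of the probability mass. We pass the other half to windows of half the length, and repeat.

Let $b_j=2^{-j}B$, and let $J$ be the largest $j$ with $b_j\ge\max\{1,1/V\}$. Then $J+1\le\Lambda$, and $b_J=1$ or $b_JV<2$. Given a fully supported distribution $p$, put $q_0=p$. For $j=0,\dots,J$, apply Lemma 5 to $(b_j,q_j)$, mark the resulting objects with the subscript $j$, and set

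$$
q_{j+1}=2q_j-q_j(\,\cdot\mid\mathcal G_j).
$$

This is a distribution bounded by $2q_j$. Define functions on $\Theta$ by

$$
\beta_j=2^{-j}q_j/p\quad(j\le J),\qquad\beta_{J+1}=0,\qquad\alpha_j=\beta_j-\beta_{j+1}.
$$

Then $\beta_0=1$, and $\alpha_j$ is nonnegative and vanishes outside $\mathcal G_j$. The level-$j$ estimator for $\theta$ is

$$
g^{j,\theta}=\alpha_j(\theta)\,G_j^\theta+\beta_{j+1}(\theta)\,F_j^{q_{j+1}} .
$$

It is tame, because its coefficients are nonnegative and sum to at most one.

> **Algorithm 1** (one block of $B$ rounds). **Input:** distribution $p$, learning rate $\eta$.
>
> 1. Draw $j$ uniformly from $\{0,\dots,J\}$. Cut the block into $2^j$ windows of length $b_j$, and draw one of them, $I$, uniformly.
> 2. Outside $I$, hold one policy drawn with probabilities proportional to $p-2^{-j}q_j$.
> 3. With probability $1/2$, run the rule of Lemma 4 on $I$ with $q_j$, and set $\hat z=0$.
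> 4. Otherwise, hold $\vartheta\sim q_j$ on $I$. Let $\hat z(\theta)$ be the sum (3) for $g^{j,\theta}$, multiplied by $M_j=2(J+1)2^j$.
> 5. Return $p^+\propto p\exp(-\eta\hat z)$.

**Proposition 6.** *There is a universal constant $c$ with the following property. Let $\varepsilon\in(0,1]$ and $\eta=\varepsilon/(c\Lambda^2BV)$, and let $L$ be the sum of the loss vectors in the block. Algorithm 1 switches at most four times, counting entry into the block. Moreover, there is a number $\Gamma\ge0$, determined by $p$ and the block's losses, such that*

$$
\text{expected loss in the block}\ \le\ \langle\psi_p,L\rangle-\Gamma+1, \tag{4}
$$

$$
\langle\psi_p-\theta,L\rangle\le\frac1\eta\,\mathbb E\log\frac{p^+(\theta)}{p(\theta)}+\varepsilon\Gamma+\Lambda^3+28\qquad\text{for all }\theta. \tag{5}
$$

*Proof.* Switches occur only on entering the block, on entering and leaving $I$, and once inside $I$. Summing over all levels and their windows, define

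$$
\Gamma=\frac1{8(J+1)BV}\sum_{j,I}\operatorname{Var}_{q_j}(L_I).
$$

If the tracking switch were omitted, every round's policy would have law $p$. Tracking takes place on $(j,I)$ with probability $1/M_j$. Hence Lemma 4 gives (4).

We turn to the mean of $\hat z$. Telescoping gives

$$
\sum_{j=0}^J\big[\alpha_j(\theta)(\theta-\psi_{q_j})+\beta_{j+1}(\theta)(\psi_{q_{j+1}}-\psi_{q_j})\big]=\theta-\psi_p .
$$

Thus $\mathbb E\hat z(\theta)=\langle\theta-\psi_p-U_\theta,L\rangle$, where $U_\theta=\sum_j\alpha_j(\theta)u_{j,\theta}\ge0$. Since $p\alpha_j\le2^{-j}q_j$, we have $\sum_\theta p(\theta)\|U_\theta\|_1\le28/B$. Consequently,

$$
\langle\psi_p-\theta,L\rangle\le\mathbb E[\langle p,\hat z\rangle-\hat z(\theta)]+28 .
$$

Put $\varphi(y)=\exp(-y)-1+y$. The inequality $\log y\le y-1$ gives

$$
\langle p,\hat z\rangle-\hat z(\theta)\le\frac1\eta\log\frac{p^+(\theta)}{p(\theta)}+\frac1\eta\sum_{\theta'}p(\theta')\varphi(\eta\hat z(\theta')).
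$$

It remains to bound the last term. Suppose $Y=\sum_tY_t$ has independent summands with $Y_t\ge-1$ and $\sum_t\mathbb E(Y_t)_-\le1$. Write $\mu=\mathbb EY$ and $v=\sum_t\mathbb EY_t^2$. We claim that

$$
\mathbb E\varphi(Y)\le9(v+\mu^2). \tag{6}
$$

Indeed, $\mathbb E\exp(-Y)\le\exp(a)$ for $a=\sum_t\mathbb E[\exp(-Y_t)-1]$. The assumptions give $-\mu\le a\le\min\{-\mu+v,2\}$, so $a^2\le2\mu^2+4v$. Finally, $\exp(a)\le1+a+2a^2$ for $a\le2$, which proves (6).

Condition on step 4 being run with given $j$, $I$ and $\vartheta$. By tameness, (6) applies to $\eta\hat z(\theta')$ whenever $128\,\eta M_jb_jV\le1$. This holds for $c\ge256$. Convexity, the bounds $2^jp\alpha_j\le q_j$ and $2^jp\beta_{j+1}\le q_j$, and Lemma 5 give

$$
2^j\sum_{\theta'}p(\theta')\|g^{j,\theta'}\|_{L_I}^2\lesssim\Lambda^3b_jV+\operatorname{Var}_{q_j}(L_I).
$$

Therefore

$$
\frac1\eta\,\mathbb E\sum_{\theta'}p(\theta')\varphi(\eta\hat z(\theta'))\le9\eta\sum_{j,I}M_j\sum_{\theta'}p(\theta')\|g^{j,\theta'}\|_{L_I}^2\lesssim\eta\Lambda^2BV(\Lambda^3+\Gamma).
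$$

For large enough $c$, the left side is at most $\varepsilon(\Lambda^3+\Gamma)$. This proves (5). ∎

*Proof of the upper bound in Theorem 2.* Since $\Phi_T$ is monotone in the policy set, it suffices to bound $R_T^*(\Theta)$. If $\delta T\le4$, holding any one policy gives regret at most $\delta T\le2\Phi_T$.

Otherwise, $R:=\max\{\rho_T,\sqrt{\delta T}\}$ lies in $[2,T]$. Let $V=R^2/T$, and let $B$ be the power of two in $(T/(2R),T/R]$. Every code has value at most $R$, so it has an index with

$$
s_i\le R/T,\qquad ms_i^2\le VR/T,\qquad\text{or}\qquad ms_i^2\le Ve_i.
$$

Also $\delta\le V\le T$ and $1\le BV\le R$. Hence $(B,V)$ is admissible.

Run Algorithm 1 on successive blocks with $\varepsilon=1$, starting from the uniform distribution and padding the last block with zero losses. When (4) and (5) are combined, $\Gamma$ cancels. The logarithms telescope over the blocks, giving

$$
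R_T\le\frac{\log N}\eta+\lceil T/B\rceil(\Lambda^3+33)\lesssim\Lambda^3R .\qquad∎
$$

### 3.4 Examples

**Two policies.** Here $\bar R_T=R_T^*$, so Theorem 2 determines the minimax regret itself. Fix $\alpha\in(0,1)$, take the outcomes $\pm1,\dots,\pm n$, and let

$$
\theta_1(k)=\theta_2(-k)=Z2^{-\alpha k},\qquad\theta_1(-k)=\theta_2(k)=Z2^{-(1+\alpha)k}\qquad(1\le k\le n),
$$

where $Z$ normalizes. With constants depending only on $\alpha$,

$$
R_T^*=\tilde\Theta\big(T^{2/(3+\alpha)}\big)\qquad\text{for }T\le2^n .
$$

For the lower bound, use the cells $\{k\}$ and $\{-k\}$ with $2^k\asymp T^{1/(3+\alpha)}$. They form a code once $k\ge4$.

For the upper bound, every cell satisfies $s_i\le\lambda e_i+O(\lambda^{-\alpha})$ for all $\lambda\ge1$. Optimizing $\lambda$ gives $s_i^2/e_i=O(s_i^{1-1/\alpha})$. The second and third terms of the code's value then balance at $s_i\asymp T^{-\alpha/(3+\alpha)}$. Every exponent in $(1/2,2/3)$ arises in this way.

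**$\epsilon$-greedy policies.** Let $\theta_i(x)=(1-\epsilon)/N+\epsilon\,\mathbb I\{x=i\}$ on $N$ outcomes, with $\epsilon\ge12/13$. Then

$$
R_T^*=\tilde\Theta\Big(\min\Big\{T,\ N^{1/3}T^{2/3},\ \sqrt{NT/(1-\epsilon)}\Big\}\Big).
$$

The upper bound holds because every code has $m\le N$ and $e_i\ge(m-1)(1-\epsilon)/N$. For the lower bound, the whole set with singleton cells is a symmetric code, and Theorem 8 applies to it without discarding policies. The capacity, $\epsilon^2(N-1)$ by Eldowa et al. (2024), is of order $N$ throughout this range. It therefore does not determine the regret once switches are charged.

## 4 Lower Bounds

The two results of this section together prove the lower bound in Theorem 2.

### 4.1 The Diameter Term

The first is the usual block argument for experts with switching costs.

**Proposition 7.** $R_T^*(\Theta)\ge\frac16\min\{\delta T,\sqrt{\delta T}\}$.

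*Proof.* Choose $A\subseteq\mathcal X$ with $\max_\theta\theta(A)-\min_\theta\theta(A)=\delta$. Put $b=\min\{T,\lfloor1/\delta\rfloor\}$ and $n=\lfloor T/b\rfloor$. In each of $n$ blocks of length $b$, an independent fair coin selects the loss $\mathbb I_A$ or $1-\mathbb I_A$. Any remaining losses are zero.

Holding the policy of a block's first round has expected loss $b/2$. Departing from it saves at most $\delta b\le1$ in that block and costs a switch. The learner's expected total cost is thus at least $nb/2$. By Khintchine's inequality, the best policy in hindsight has expected loss at most $nb/2-\frac12\delta b\sqrt{n/2}$. The difference is at least $\frac14\delta\sqrt{bT}$, and $b\ge\min\{T,1/(2\delta)\}$. ∎

### 4.2 The Code Term

For use in Section 5, we also allow *probes*. Once per round, the learner may pay one unit to see the current loss of an outcome of its choice.

**Theorem 8.** *Let $H=\lfloor\log_2T\rfloor+1$. A code of value $\rho$ has a subset $\Theta'$ of codewords with $R_T^*(\Theta')\ge\rho/(3072H)$, even when probes are allowed. One may keep all the codewords if $m=2$, or if the code is symmetric, meaning that $\theta_j(D_i)$ depends only on whether $i=j$.*

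*Proof.* Put $s=\min_is_i$ and $\kappa=\max_ie_i/s_i^2$, so that $\rho=\min\{Ts,(mT^2s^2)^{1/3},\sqrt{mT/\kappa}\}$.

*Expurgation.* Keep the indices $j$ satisfying

$$
\sum_{i\ne j}\frac{\theta_j(D_i)}{s_i}\le\frac13,\qquad\sum_{i\ne j}\frac{\theta_j(D_i)}{s_i^2}\le4\kappa . \tag{7}
$$

The averages of these sums over $j$ are at most $1/12$ and $\kappa$. Each condition therefore removes fewer than $m/4$ indices, and none are removed in the two special cases. Relabel the survivors $1,\dots,m'$, where $m'>m/2\ge1$.

Let $A_{ji}=\theta_j(D_i)/s_i$ for $i\ne j$, with zero diagonal. By (7), $\omega=(I+A)^{-1}\mathbf 1$ exists and $\|\omega\|_\infty\le3/2$. From $\omega=\mathbf 1-A\omega$ we get first $\omega\ge1/2$, and then $\omega\le1$. These weights make a common noise affect all the policies equally.

*Environments.* Put $\Delta=\rho/(256HT)\le s/8$ and $\sigma^2=s^2/(512H)$. Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Define $W_0=0$ and $W_t=W_{t^-}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2)$.

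Each $W_t$ is a sum of at most $H$ increments, so Chebyshev's inequality gives $\mathbb P(|W_t|>s/8)\le1/8$. Each round lies in at most $H$ of the dyadic intervals $(t^-,t]$.

Let $\phi$ clip its argument to $[-s/4,s/4]$. In environment $i\in\{0,\dots,m'\}$, all outcomes in $D_j$ share a Bernoulli loss in round $t$, with mean

$$
\frac12+\frac{\omega_j}{s_j}\,\phi\big(W_t-\Delta\,\mathbb I\{j=i\}\big)\in\Big[\frac14,\frac34\Big].
$$

These variables are independent given $W$. All other outcomes have loss $1/2$.

In environment 0, every policy has conditional mean loss $1/2+\phi(W_t)$. In environment $i\ge1$, the conditional gap between $\theta_j$ and $\theta_i$, for $j\ne i$, is

$$
(1-A_{ji})\,\omega_i\,[\phi(W_t)-\phi(W_t-\Delta)].
$$

This is nonnegative, and at least $\Delta/3$ when $|W_t|\le s/8$.

Fix a learner with worst-case regret $R$. We may assume $R\le\rho$. Let $I_t$ be the index it plays and $T_i$ the number of plays of $i$. Then

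$$
\mathbb E_0[\text{switches}+\text{probes}]\le R,\qquad R\ge\frac\Delta3\Big(\frac{7T}8-\mathbb E_iT_i\Big)\quad(i\ge1). \tag{8}
$$

*Information.* Add $Y_t=W_t-\Delta\,\mathbb I\{I_t=i\}$ to the transcript just after the choice of $I_t$, and let $P_i$ be the law of the enlarged transcript. Set $Y_0=0$ and $I_0=0$. We bound $\sum_{i\ge1}\mathrm{KL}(P_0\|P_i)$ by the chain rule.

Given the past, $Y_t$ is Gaussian with variance $\sigma^2$. Its mean is $Y_{t^-}$ under $P_0$, and $Y_{t^-}-\Delta(\mathbb I\{I_t=i\}-\mathbb I\{I_{t^-}=i\})$ under $P_i$. Summed over $i$, it contributes at most $(\Delta^2/\sigma^2)\,\mathbb I\{I_t\ne I_{t^-}\}$. At most $H(\text{switches}+1)$ rounds have $I_t\ne I_{t^-}$.

Now consider an observed loss in cell $j$. Given $Y_t$, the argument of $\phi$ in its mean under $P_i$ is $Y_t+\Delta\,\mathbb I\{I_t=i\}-\Delta\,\mathbb I\{j=i\}$. This differs from its value under $P_0$ only if $j\ne I_t$ and $i\in\{j,I_t\}$. The divergence between Bernoulli laws with means in $[1/4,3/4]$ is at most $16/3$ times their squared difference. Summed over $i$, the observation therefore contributes at most $(11\Delta^2/s_j^2)\,\mathbb I\{j\ne I_t\}$.

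Use (7) for ordinary observations and (8) for switches and probes. This gives

$$
\sum_{i\ge1}\mathrm{KL}(P_0\|P_i)\le\Delta^2\Big(\frac{512H^2(R+1)}{s^2}+44\kappa T\Big)\le\frac{512(m+1)+44m}{256^2}\le\frac{m'}{32}.
$$

Pinsker's and Jensen's inequalities yield $\frac1{m'}\sum_i\mathbb E_iT_i\le T/m'+T/8\le5T/8$. Averaging the second inequality in (8) gives $R\ge\Delta T/12$. ∎

## 5 A Classification of All Policy Sets

Call an edge of the polytope $\operatorname{co}(\Theta)$ *covered* if some policy of $\Theta$ on that edge has a support containing the supports of both endpoints. Equivalently, the endpoints have nested supports, or $\Theta$ contains a point strictly between them.

**Theorem 9.** *Fix $\Theta$, and let constants depend on it. If every edge is covered, then $R_T^*(\Theta)$ is $\Omega(\sqrt T)$ and $O(\sqrt T\log^3T)$. Otherwise, it is $\Omega(T^{2/3}/\log T)$ and $O(T^{2/3}\log^3T)$.*

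*Proof.* Proposition 7 and Corollary 3 give the bounds $\Omega(\sqrt T)$ and $O(T^{2/3}\log^3T)$ in all cases.

*An uncovered edge.* Its endpoints $\theta_1,\theta_2$ are the only policies on it, and each has outcomes outside the other's support. These outcomes form the cells of a code with $e_1=e_2=0$. By Theorem 8, the game on $\{\theta_1,\theta_2\}$ with probes has regret $\Omega(T^{2/3}/\log T)$.

Choose $\bar\ell\in[0,1]^{\mathcal X}$ whose minimizers in $\Theta$ are exactly $\theta_1$ and $\theta_2$. Choose $\varepsilon\in(0,1)$ so that every other policy is worse under $(1-\varepsilon)\bar\ell$ by at least $2\varepsilon$. Given a learner for $\Theta$, play the two-policy game by feeding it the losses $(1-\varepsilon)\bar\ell+\varepsilon\ell_t$. When it chooses an endpoint, follow it. Otherwise, stay put, sample an outcome from its chosen policy, and probe that outcome.

The simulation switches no more often than the learner. In each probing round, the learner's modified loss exceeds that of the simulation's policy by at least $\varepsilon$. Its regret is therefore at least $\varepsilon$ times that of the simulation, probes included.

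*All edges covered.* For each vertex $v$ and each incident edge, choose a policy $c\ne v$ on that edge whose support is nested with that of $v$. Index the resulting ordered pairs as $(v_k,c_k)$.

If $\operatorname{supp}\theta\subseteq\operatorname{supp}\theta'$, then $\theta(D)^2\le(1+\chi^2(\theta\|\theta'))\,\theta'(D)$ with a finite coefficient. Hence a single constant $V\ge1$ satisfies (2) for all these two-policy sets and all $B$. Take $T\ge V$, and let $B\asymp\sqrt T$ be a power of two.

At a vertex of a polytope, the edge directions generate the tangent cone (Ziegler, 1995, Lemma 3.6). For each comparator $\theta^*$, there are thus coefficients $\omega_k\ge0$ with

$$
v-\theta^*=\frac1{\deg v}\sum_{k:\,v_k=v}\omega_k(v_k-c_k)\qquad\text{for every vertex }v. \tag{9}
$$

Let $K\ge1$ bound $\sum_k\omega_k$ for all $\theta^*\in\Theta$.

Maintain one copy of Algorithm 1 for each pair, starting from the uniform distribution, with $\varepsilon=1/K$. Let $\psi_{n,k}$ be the mixture of copy $k$ before block $n$. For each vertex $v$, express the average of $\psi_{n,k}$ over the pairs with $v_k=v$ as a convex combination of vertices. This defines a Markov chain on the vertices. Let $P_n$ be a stationary law, and put $\pi_n(k)=P_n(v_k)/\deg v_k$. Then

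$$
\sum_k\pi_n(k)\psi_{n,k}=\sum_k\pi_n(k)v_k . \tag{10}
$$

In block $n$, draw $k\sim\pi_n$, and run and update only that copy.

Let $L_n$ be the sum of the loss vectors in block $n$, and define

$$
Q_k(y)=\mathbb E\sum_n\pi_n(k)\langle\psi_{n,k}-y,L_n\rangle,\qquad\bar\Gamma_k=\mathbb E\sum_n\pi_n(k)\Gamma_{n,k}.
$$

By (5), both $Q_k(v_k)$ and $Q_k(c_k)$ are at most $E_k:=\varepsilon\bar\Gamma_k+O(\sqrt T\log^3T)$. By (10), $\sum_kQ_k(v_k)=0$. Hence

$$
\mathbb E\sum_n\pi_n(k)\langle v_k-c_k,L_n\rangle=Q_k(c_k)+\sum_{k'\ne k}Q_{k'}(v_{k'})\le\sum_{k'}E_{k'} .
$$

Multiply by $\omega_k$, sum over $k$, and use (9) and (10). The result is

$$
\sum_kQ_k(\theta^*)\le K\sum_kE_k=\sum_k\bar\Gamma_k+O(\sqrt T\log^3T).
$$

By (4), the regret against $\theta^*$, with switches included, is at most $\sum_kQ_k(\theta^*)-\sum_k\bar\Gamma_k+5\lceil T/B\rceil$. ∎

For example, $N$ deterministic arms have exponent $2/3$. Adding all their pairwise midpoints lowers it to $1/2$, although no policy then sees more than two arms. For $N\ge3$, adding only the uniform mixture leaves it at $2/3$, although that policy sees every arm.

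## 6 Conclusions and Future Directions

When changing a policy is costly, the worth of similarity is measured by the erasure codes of the policy channel, together with the total variation diameter. These give the hereditary minimax regret at every horizon, up to logarithms. The edges of the convex hull give the eventual exponent of each individual policy set.

We have not determined the finite-horizon regret of an arbitrary individual set, where policies outside a code may help the learner explore it. The logarithmic factors are also open, as is the cost of computing an admissible pair close to the best one.

## Appendix A. Proof of Lemma 5

Fix $b$ and $q$. Say that $\vartheta$ *covers* $\theta$ if the sets $D_k=\{x:\theta(x)>2^k\vartheta(x)\}$ satisfy

$$
\theta(D_k)\le2\max\{2^{-k}V,\sqrt{V/b}\}\qquad\text{for all integers }k\ge4 .
$$

Every policy covers itself.

**Lemma 10.** *Of any two policies, one covers the other. If $b=1$ or $bV<2$, each covers the other. If $\vartheta$ covers $\theta$, then $\theta-\vartheta=a_{\vartheta\theta}+r_{\vartheta\theta}$, where*

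$$
0\le r_{\vartheta\theta}\le\theta,\qquad\|r_{\vartheta\theta}\|_1\le\min\{\delta,2\sqrt{V/b}\},
$$

$$
|a_{\vartheta\theta}|\le16bV\vartheta,\qquad\|a_{\vartheta\theta}\|_1\le2\delta,\qquad\sum_x\frac{a_{\vartheta\theta}(x)^2}{\vartheta(x)}\lesssim\Lambda V .
$$

*Proof.* Suppose neither covers the other. The two violating sets are disjoint. Each has $e_i\le2^{-k}s_i$ for its own $k\ge4$, so they form a code. Moreover, $e_i<s_i^2/(2V)$ and $s_i>2\sqrt{V/B}\ge2/B$. Hence $V(e_i+1/B)<s_i^2$ for both indices, contradicting (2).

In general $\theta(D_k)\le16\delta/15$. This is at most $2\sqrt{V/b}$ if $b=1$ or $bV<2$, because $\delta\le\min\{1,V\}$.

Now suppose $\vartheta$ covers $\theta$. Let $k_*$ be the least $k\ge4$ with $2^k\ge\sqrt{bV}$, and put $\lambda=2^{k_*}\le16\sqrt{bV}$. Define

$$
r=(\theta-\lambda\vartheta)_+,\qquad a=\min\{\theta,\lambda\vartheta\}-\vartheta .
$$

Then $\|r\|_1\le\theta(D_{k_*})\le2\sqrt{V/b}$, $r\le(\theta-\vartheta)_+$, and $|a|\le\min\{\lambda\vartheta,|\theta-\vartheta|\}$. These give all but the last claim.

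In $\sum_xa(x)^2/\vartheta(x)$, the complement of $D_4$ contributes at most $30\delta$. For $4\le k<k_*$, the set $D_k\setminus D_{k+1}$ contributes at most $2^{k+1}\theta(D_k)\le4V$. The set $D_{k_*}$ contributes at most $\lambda\theta(D_{k_*})\le32V$. Finally, $k_*\lesssim\Lambda$. ∎

The small residuals must be estimated by all the policies together. The next lemma shows that this fails only if a good code exists.

**Lemma 11.** *Suppose $0\le r_\theta\le\theta$ and $\|r_\theta\|_1\le\min\{\delta,2\sqrt{V/b}\}$ for all $\theta$. There are nonnegative estimators $f^\theta$ with targets $r_\theta-u_\theta$, where $u_\theta\ge0$, such that for all $L\in[0,b]^{\mathcal X}$,*

$$
\sum_\theta q(\theta)\|u_\theta\|_1\le\frac{14}B,\qquad\sum_\theta q(\theta)\|f^\theta\|_L^2\lesssim\Lambda^3bV .
$$

*Proof.* If $q(\theta)<1/(NB)$, take $f^\theta=0$. These policies contribute at most $1/B$ to the first sum, and we consider only the others from now on. Define

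$$
h(D)=\sum_{\vartheta\in\Theta} q(\vartheta)\min\{1/b,\vartheta(D)\},\qquad w_\theta=\max\Big\{\frac{r_\theta(D)^2}{h(D)}:\ r_\theta(D)\ge\frac{13}B\Big\},
$$

with $w_\theta=0$ if no set qualifies. Every qualifying set has $h(D)\ge q(\theta)/B\ge1/(NB^2)$.

*Step 1: estimators from flows.* Fix $\theta$ and start with $r=r_\theta$. For $k=0,1,\dots$, while $\|r\|_1\ge13/B$, compute a maximum flow in the network with capacities

- $r(x)$ from the source to each outcome $x$;
- $2^kq(\vartheta)\vartheta(x)$ from $x$ to each policy $\vartheta\in\operatorname{supp}q$;
- $2^kq(\vartheta)/b$ from $\vartheta$ to the sink.

Write the flow from $x$ to $\vartheta$ as $q(\vartheta)f^k_\vartheta(x)$, and subtract $\mathbb E_qf^k_\vartheta$ from $r$.

By the max-flow min-cut theorem, the mass left is $r(D)-2^kh(D)$ for some $D$, where $r$ is the vector before subtraction. If the procedure continues, this $D$ qualifies. Then $2^k\le NB^2$, and the mass left is at most

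$$
\sqrt{w_\theta h(D)}-2^kh(D)\le w_\theta/2^{k+2}.
$$

Thus there are $O(\Lambda)$ steps. Step 0 routes mass at most $\delta$, and step $k\ge1$ routes at most $w_\theta/2^{k+1}$.

Let $f^\theta=\sum_kf^k$, and let $u_\theta$ be the final remainder, whose mass is below $13/B$. The capacities give $f^k_\vartheta\le2^k\vartheta$ and $\|f^k_\vartheta\|_1\le2^k/b$. Apply $(\sum_ky_k)^2\le2\sum_ky_k\sum_{k'\le k}y_{k'}$ to both terms of the norm to obtain

$$
\|f^\theta\|_L^2\le8b\sum_k2^k\,\mathbb E_q\|f^k_\vartheta\|_1\lesssim b(\delta+\Lambda w_\theta).
$$

*Step 2: random coding.* It remains to prove $\sum_\theta q(\theta)w_\theta\lesssim\Lambda^2V$. For $w_\theta>0$, let $D_\theta$ attain the maximum. Divide these policies into $O(\Lambda^2)$ dyadic classes

$$
\mathcal H=\{\theta:\ s\le r_\theta(D_\theta)<2s,\ \ \gamma/2<h(D_\theta)\le\gamma\},\qquad s\ge13/B .
$$

On such a class $w_\theta\le8s^2/\gamma$. It suffices to show that $q(\mathcal H)s^2/\gamma\lesssim V$ for each nonempty class.

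Put $\tau=\min\{1/b,s/13\}\ge1/B$. The assumption on $\|r_\theta\|_1$ gives

$$
s^2/\tau=\max\{bs^2,13s\}\le13V .
$$

Draw $n=\lfloor q(\mathcal H)\tau/(2\gamma)\rfloor$ policies $\theta_1,\dots,\theta_n$ independently from $q(\cdot\mid\mathcal H)$. For each $i$,

$$
\mathbb E\sum_{j\ne i}\min\{1/b,\theta_j(D_{\theta_i})\}\le n\gamma/q(\mathcal H)\le\tau/2 .
$$

By Markov's inequality, some realization has $m\ge n/2$ indices for which this sum is below $\tau$. Keep only those. Since $\tau\le1/b$, each satisfies $\sum_{j\ne i}\theta_j(D_{\theta_i})<\tau$.

If $m\ge2$, define

$$
D_i=\{x\in D_{\theta_i}:\ \theta_i(x)>\theta_j(x)\text{ for every kept }j\ne i\}.
$$

These cells are disjoint, and $\theta_i(D_{\theta_i}\setminus D_i)\le\sum_{j\ne i}\theta_j(D_{\theta_i})<\tau$. Hence $s_i>s-\tau\ge12\tau$ and $e_i<\tau$, so they form a code with every $s_i>1/B$. Condition (2) gives $ms_i^2\le2V\tau$ for some $i$. As $s_i\ge12s/13$, we get $ms^2/\tau\le3V$.

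If $m\le1$, then $ms^2/\tau\le13V$ directly. In both cases,

$$
q(\mathcal H)s^2/\gamma\le2(n+1)s^2/\tau\le2(2m+1)s^2/\tau\le78V .\qquad∎
$$

*Proof of Lemma 5.* (a) For each unordered pair of distinct policies, designate a member $\vartheta$ that covers the other member $\theta$. Put

$$
v(\vartheta,\theta)=a_{\vartheta\theta},\qquad v(\theta,\vartheta)=-r_{\vartheta\theta},
$$

and set $v(\theta,\theta)=0$. For every ordered pair, $v(\vartheta,\theta)-v(\theta,\vartheta)=\theta-\vartheta$.

By Lemma 10, each $v=v(\vartheta,\theta)$ satisfies $|v|\le16bV\vartheta$ and $\|v\|_1\le2V$. Every residual $r$ has $\langle r,L\rangle\le2\sqrt{bV}$, and also $\sum_xr_{\vartheta\theta}(x)^2/\theta(x)\le\delta$. Consequently,

$$
b\sum_x\frac{v(x)^2}{\vartheta(x)}+\langle v,L\rangle^2\lesssim\Lambda bV+\langle\theta-\vartheta,L\rangle^2 . \tag{11}
$$

The same bounds hold for $v=a_{\vartheta\theta}$ whenever $\vartheta$ covers $\theta$. Define

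$$
F^\mu_\vartheta=\mathbb E_{\theta\sim q}\Big[\Big(\frac{\mu(\theta)}{q(\theta)}-\frac{\mu(\vartheta)}{q(\vartheta)}\Big)v(\vartheta,\theta)\Big].
$$

Exchanging the two variables in the second term shows that its target is

$$
\mathbb E_{\theta,\vartheta\sim q}\Big[\frac{\mu(\theta)}{q(\theta)}(\theta-\vartheta)\Big]=\psi_\mu-\psi_q .
$$

The coefficient of $v(\vartheta,\theta)$ has absolute value at most 4. Thus $|F^\mu_\vartheta|\le64bV\vartheta$ and $\|F^\mu_\vartheta\|_1\le8V$. Jensen's inequality and (11) give $\|F^\mu\|_L^2\lesssim W(L)$.

(b) Let $\mathcal G$ consist of the policies whose coverers have total $q$-mass at least $1/4$. Every pair in its complement $\mathcal B$ contains a coverer, so $q(\mathcal B)^2/2\le q(\mathcal B)/4$. Hence $q(\mathcal G)\ge1/2$. By Lemma 10, $\mathcal G=\Theta$ when $b=1$ or $bV<2$.

For $\theta\in\mathcal G$, let $\mu_\theta\le4q$ be $q$ conditioned on covering $\theta$, and put $r_\theta=\mathbb E_{\vartheta\sim\mu_\theta}r_{\vartheta\theta}$. Put $r_\theta=0$ elsewhere. Apply Lemma 11 and set

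$$
G^\theta_\vartheta=\frac{\mu_\theta(\vartheta)}{q(\vartheta)}\,a_{\vartheta\theta}+f^\theta_\vartheta+F^{\mu_\theta}_\vartheta .
$$

The three targets are $\theta-\psi_{\mu_\theta}-r_\theta$, then $r_\theta-u_\theta$, and finally $\psi_{\mu_\theta}-\psi_q$. They sum to $\theta-\psi_q-u_\theta$.

The first and third terms are each bounded in absolute value by $64bV\vartheta$ and in $\ell_1$ norm by $8V$. The second is nonnegative. Hence $G^\theta$ is tame. Their squared norms, summed over $\theta\in\mathcal G$ with weights $q(\theta)$, are $\lesssim W(L)$ by (11), Lemma 11 and part (a), respectively. ∎
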